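\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\uA}{\underline A}
\newcommand{\ul}{\underline\lambda}
\newcommand{\one}{\mathbf 1}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}

\begin{document}

\title{Partially Adaptive Control of Fluid Networks under Time-Homogeneous Uncertainty: An Undecidability Dichotomy and a Factor of Two from an Empty Start}
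\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study worst-case control of a fluid processing network with uncertain arrival rates, nonnegative linear costs, and $p$ equally spaced observations of the state. The uncertainty set is the same in every period. Earlier work optimizes over affine controllers. Our benchmark is the best controller of any form that uses the same observations.

For networks that start empty, we show that re-solving a static linear program at each observation is within a factor $2+4/p$ of optimal. This holds for every network, without extra capacity, both when the rates range over a compact convex set and for budgeted sets with constant budgets. Affine controllers can lose a factor of order $p$ in the same setting. For general polytopes of rates, no polynomial-time controller attains a constant below $2$ unless $\NP\subseteq\Ppoly$.

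For exact optimization, with initial fluid allowed, we prove a dichotomy that covers every rational polytope of rates. If the polytope has a greatest element, an affine controller is optimal in every network. If it has none, there is a network in which no affine controller is optimal, and it is undecidable whether the optimal long-run average cost is at most a given number, even for networks of bounded size. Six servers and two uncertain streams that share a budget suffice.
\end{abstract}

\section{Introduction}

A fluid model treats the jobs of a processing network as continuous quantities. With known rates, optimal routing and scheduling then reduce to a separated continuous linear program (SCLP), for which there is a simplex method \cite{Weiss}. With uncertain rates, robust optimization asks for the control of least worst-case cost. Bertsimas et al.~\cite{BNP} and Ship et al.~\cite{Ship} treat this problem for controls that are fixed in advance.

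Ben-Gigi, Shindin and Shtern~\cite{BSS} let the control react to states observed at finitely many times. They require the reaction to be affine, which gives their \emph{partially adaptive affine} (PAdA) controllers, and they derive robust counterparts for three budgeted uncertainty sets. In their single-buffer example, an affine controller does as well as a general one. They set the unrestricted problem aside as intractable, citing the discrete-time theory of \cite{BenTal}. This leaves three questions. When does the affine restriction cost nothing? How hard is the unrestricted problem? How close to its optimum can an efficient controller come?

Affine rules are known to be optimal for a class of one-dimensional multistage problems \cite{BIP} and for two-stage problems over a simplex \cite{BG}. Poss and Raack~\cite{PR} compare affine and dynamic routing in two-stage network design. Recent work studies universal exactness of affine recourse in two stages \cite{Exact} and affine policies in distributionally robust control \cite{MP}. Solving a linear program at review times is an established way to control queueing networks, with asymptotic guarantees \cite{Maglaras}; see \cite{TS} for the effect of the review period. We know of no earlier constant-factor guarantee against the best partially adaptive controller that is independent of the network and its load.

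Classical negative results for queueing networks concern discrete jobs. Optimal control of stochastic networks is EXP-complete \cite{PT}, and stability of a given scheduling policy is undecidable \cite{GK}. The fluid problem studied here is convex and has constant coefficients.

{\bf Our Contribution.} We answer the three questions for equally spaced observations and time-homogeneous uncertainty.
\begin{enumerate}
\item From an empty start, a controller that re-solves a static linear program is within a factor $2+4/p$ of optimal (Theorem~\ref{thm:two}). Routing choices, feedback, processing costs and overload are all allowed. PAdA controllers can lose a factor $p/24$ (Example~\ref{ex:affine}).
\item For polytopes given by inequalities, the constant $2$ is the best possible for polynomial-time controllers, unless $\NP\subseteq\Ppoly$ (Theorem~\ref{thm:hard}). The lower bound applies to computing the controls, even if no cost bound has to be reported.
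\item Fix any rational polytope of rates and allow initial fluid. PAdA controllers are optimal in all networks if and only if the polytope has a greatest element. In every other case, comparing the optimal long-run average cost with a threshold is undecidable (Theorem~\ref{thm:dichotomy}).
\end{enumerate}
The undecidability comes from the sampling of observations, which supplies the network with a clock. The hard instances have holding costs only, and their long-run problem reduces to linear programming if the controller sees the current rates (Proposition~\ref{prop:cont}).

{\bf Paper structure.} Section~\ref{sec:model} gives the model and two reductions. Section~\ref{sec:two} analyzes the re-optimizing controller, and Section~\ref{sec:hard} proves the matching lower bound. Section~\ref{sec:exact} proves the dichotomy.

{\bf Notation.} Inequalities, infima and positive parts $(\cdot)^+$ of vectors are taken by component. We write $e_i$ for a unit vector and $\one$ for the all-ones vector. The time between observations is the unit of time.

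\section{Fluid networks with sampled observations}\label{sec:model}

\subsection{Network and controllers}

We use the model of \cite{BSS}, with $K$ buffers and $J$ flows. Flow $j$ drains buffer $k(j)$ and needs $1/\mu_j$ units of work from server $s(j)$ per unit of fluid. It sends a fraction $p_{j,k}$ of its output to buffer $k\ne k(j)$, and the rest leaves. Let $B$ be the matrix with columns $e_{k(j)}-\sum_kp_{j,k}e_k$, and let
\[
\cC=\Big\{u\in\R^J_+:\ \sum_{j:\,s(j)=r}u_j/\mu_j\le1\ \text{ for every server }r\Big\}.
\]
An \emph{input} is a nonnegative, nondecreasing, right-continuous function $A$ with values in $\R^K$. A measurable control $u:[0,p]\to\cC$ is \emph{feasible} for $A$ if the state $x(t)=A(t)-\int_0^tBu$ is nonnegative at all times. Its cost is
\[
\mathcal J(A,u)=\int_0^p\big(c^\top x(t)+d^\top u(t)\big)\,dt,\qquad c,d\ge0 .
\]

Period $i$ is the interval $[i,i+1)$, for $i=0,\dots,p-1$. Uncertainty is described by a nonempty, uniformly bounded set $\cP$ of measurable rate profiles $\lambda:[0,1]\to\R^K_+$. For a profile $\lambda$, put
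\[
A^\lambda(s)=\int_0^s\lambda,\qquad \bar\lambda=A^\lambda(1),\qquad
\uA(s)=\inf_{\lambda\in\cP}A^\lambda(s),\qquad \ul=\uA(1).
\]
An \emph{arrival path} consists of one profile $\lambda_i\in\cP$ for each period. Its input is given by $A(0)=\alpha$ and $A(i+s)=A(i)+A^{\lambda_i}(s)$, where $\alpha$ is the initial fluid.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] If $\lambda\in\cP$, the constant profile $\bar\lambda$ belongs to $\cP$.
\item[(ii)] Each component of $\uA$ is convex. Every profile in $\cP$ is bounded above by a profile in $\cP$ whose mean is at least the left derivative $\uA'(1)$.
\end{enumerate}
\end{assumption}

Two families satisfy this assumption. The first consists of the \emph{pointwise sets}, which require $\lambda(s)\in\Lambda$ for a compact convex $\Lambda\subset\R^K_+$. Here $\uA(s)=s\ul$. The second consists of the sets $\mathcal U_1,\mathcal U_2,\mathcal U_3$ of \cite{BSS} with constant budgets, in which $\lambda_k=\hat\lambda_k+\tilde\lambda_k\epsilon_k$ and
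\begin{equation}\label{eq:budget}
\|\epsilon(s)\|_\infty\le1,\qquad \|\epsilon(s)\|_1\le\Gamma,\qquad \int_0^1|\epsilon_k|\le\tilde\Gamma_k .
\end{equation}
The set $\mathcal U_1$ omits the third constraint, and $\mathcal U_2$ omits the second. Here $\uA_k(s)=\hat\lambda_ks-\tilde\lambda_k\min\{s,\Gamma s,\tilde\Gamma_k\}$, which is convex with slope at most $\hat\lambda_k$. The constraints \eqref{eq:budget} are preserved when $\epsilon$ is replaced by its mean or by $|\epsilon|$.

\begin{definition}
A \emph{controller} chooses the control on period $i$ as a function of $A(0),\dots,A(i)$, or equivalently of $x(0),\dots,x(i)$. It must be feasible on every arrival path. It is \emph{PAdA} if this function is affine. We write $V_p$ for the infimum, over all controllers, of the worst-case cost.
\end{definition}

Affine dependence on the observed arrivals and on the observed states are equivalent by \cite[Proposition~1]{BSS}.

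\subsection{Confirmed fluid and thinning}

Between observations, the controller can rely only on the \emph{confirmed input}
\[
\hat A(i+s)=A(i)+\uA(s),\qquad 0\le s<1 .
\]
Its continuous part is the same on all paths. At time $i\ge1$ it jumps by the \emph{batch} $\bar\lambda_{i-1}-\ul\ge0$. We write $\hat x=\hat A-\int Bu$ for the confirmed state. The cost of holding unconfirmed fluid during a period with profile $\lambda$ is
\[
w(\lambda)=\int_0^1c^\top\big(A^\lambda(s)-\uA(s)\big)\,ds .
\]

\begin{lemma}\label{lem:confirmed}
A rule based on the observations is feasible on every path if and only if it is feasible for every confirmed input. On each path, $\mathcal J(A,u)=\sum_iw(\lambda_i)+\mathcal J(\hat A,u)$.
\end{lemma}
\begin{proof}
The control up to time $i+1$ does not depend on $\lambda_i$. Hence $\hat x(i+s)$ is the infimum of $x(i+s)$ over $\lambda_i\in\cP$. The cost identity follows from $x-\hat x=A-\hat A$.
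\end{proof}

The next lemma is a form of the usual decomposition of a flow by origin.

\begin{lemma}\label{lem:thin}
\begin{enumerate}
\item[(i)] Let $U\ge0$, $BU\le b$ and $0\le b'\le b$. There is $U'$ with $0\le U'\le U$ and $0\le b'-BU'\le b-BU$, such that $U'=0$ if $b'=0$.
\item[(ii)] Let $u$ be feasible for $A$ with state $x$, and let $A'$ and $A-A'$ be inputs. There is a control $0\le u'\le u$ whose state for $A'$ satisfies $0\le x'\le x$. It vanishes on any initial interval on which $A'$ vanishes.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $v_k=b_k+\sum_jp_{j,k}U_j$. With the convention $0/0=0$, the map
\[
\theta\longmapsto\Big(\big(b'_k+\textstyle\sum_jp_{j,k}\theta_{k(j)}U_j\big)/v_k\Big)_k
\]
is monotone and sends $[0,1]^K$ into itself. Take its least fixed point $\theta$ and set $U'_j=\theta_{k(j)}U_j$. Then $(b'-BU')_k=\theta_k(b-BU)_k$.

(ii) Fix a dyadic grid and treat its cells $(t,t']$ in order. Apply (i) with $U=\int_t^{t'}u$, $b=x(t)+A(t')-A(t)$ and $b'=x'(t)+A'(t')-A'(t)$, and multiply $u_j$ on the cell by $U'_j/U_j$. This gives $0\le x'\le x$ at the grid points. Take a weak-$*$ limit point of these controls as the grid is refined. The inequalities then hold at all dyadic times, and by right-continuity at all times. The vanishing property also passes to the limit.
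\end{proof}

\section{A Re-optimizing Controller}\label{sec:two}

We first show that affine controllers cannot give a constant factor. The example uses a familiar weakness of affine rules on an $\ell_1$-ball; see \cite{CZ}.

\begin{example}[Affine versus re-optimizing control]\label{ex:affine}
Three buffers start empty and have unit holding costs. Each has a private server, and all share a fourth server. All service rates are $1$, processing is free, and processed fluid leaves. The arrival rates are $\one+\epsilon$ with $\|\epsilon\|_1\le1$.

The arrivals of one period can be served at constant rates during the next, with the shared server taking the overflow. The network then holds at most $4$ units, so $V_p\le4p$.

Now fix a PAdA controller. Let $G_k(t;\epsilon)$ be the shared service given to buffer $k$ by time $t$ when $\epsilon$ is constant. It is affine and nonnegative in $\epsilon$, so $G_k(t;e_k)\le2G_k(t;0)$. Under $\epsilon=e_k$, buffer $k$ therefore holds at least $t-2G_k(t;0)$. Since $\sum_kG_k(t;0)\le t$, these three bounds average to at least $t/3$. The worst-case cost is at least $p^2/6$.
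\end{example}

For $\tau\ge0$ and $r\in\R^K_+$, consider the static linear program
\begin{equation}\label{eq:LP}
\psi(\tau,r)=\min\big\{d^\top u+\tau\,c^\top(r-Bu):\ u\in\cC,\ Bu\le r\big\}.
\end{equation}
It routes a stream of rate $r$ and charges the fluid left in the network for $\tau$ units of time. The value $\psi$ is nondecreasing in $\tau$, and by Lemma~\ref{lem:thin}(i) also in $r$.

Let $\delta(s)=s\ul-\uA(s)$ and $S_k=\max_s\delta_k(s)$. The vector $S$ is a safety stock, and it is zero for pointwise sets. Each $\delta_k$ is concave and vanishes at $0$ and $1$. Hence
\begin{equation}\label{eq:stock}
0\le S\le2\int_0^1\delta,\qquad S\le\ul .
\end{equation}

\begin{definition}\label{def:reopt}
Let $\alpha=0$. Put $r^0=\ul$ and $r^i=A(i)-A(i-1)$ for $i\ge1$, and define the \emph{released input}
\[
\tilde A(t)=\Big(\int_0^tr^{\lfloor t'\rfloor}\,dt'-S\Big)^+ .
\]
At time $t$ in period $i$, the \emph{re-optimizing controller} uses an optimal solution of \eqref{eq:LP} with $\tau=p-i$ and $r=\frac{d}{dt}\tilde A(t)$.
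\end{definition}

For $i\ge1$, the release rate equals $r^i$ throughout period $i$, so one linear program is solved per observation. Period $0$ needs at most $K+1$ programs. The uncertainty set enters only through $\ul$ and $S$.

\begin{lemma}\label{lem:lower}
Let $\alpha=0$ and $p\ge2$. Under Assumption~\ref{ass}, every $\lambda\in\cP$ satisfies
\[
V_p\ge p\,w(\lambda)+\frac{p-1}{2}\,\psi(p-1,\bar\lambda).
\]
Moreover, $V_p\ge\frac p2\,\psi(p,\ul)$.
\end{lemma}
\begin{proof}
The first bound is monotone in $\lambda$, so we may assume $\bar\lambda\ge\uA'(1)$. Fix a controller and repeat $\lambda$ in every period. For $t=i+s>1$, convexity of $\uA$ gives
\[
\hat A(t)-\hat A(1^-)=i\bar\lambda-\big(\uA(1)-\uA(s)\big)\ge(t-1)\bar\lambda .
\]
Let $\bar u\in\cC$ be the mean control on $[1,t]$. Since $\hat x(1^-)\ge0$, we have $\hat x(t)=(t-1)(r-B\bar u)$ for some $r\ge\bar\lambda$. As $\hat x(t)\ge0$, the vector $\bar u$ is feasible in \eqref{eq:LP} for this $r$. Thus
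\[
\int_0^pd^\top u+(p-1)\,c^\top\hat x(t)\ \ge\ (t-1)\,\psi(p-1,\bar\lambda).
\]
Averaging over $t\in[1,p]$ gives $\mathcal J(\hat A,u)\ge\frac{p-1}2\psi(p-1,\bar\lambda)$. Lemma~\ref{lem:confirmed} adds $p\,w(\lambda)$.

For the second bound, repeat a constant profile $\bar\lambda\ge\ul$. The true state is $x(t)=t(\bar\lambda-B\bar u)$, where $\bar u$ is now the mean control on $[0,t]$. Hence $\int_0^pd^\top u+p\,c^\top x(t)\ge t\,\psi(p,\ul)$, and we average over $t\in[0,p]$.
\end{proof}

\begin{theorem}\label{thm:two}
Let $\alpha=0$ and $p\ge2$, and let Assumption~\ref{ass} hold. In every network, the re-optimizing controller is feasible and its worst-case cost is at most $(2+4/p)V_p$.
\end{theorem}
\begin{proof}
Fix a path and split the state as
\begin{equation}\label{eq:split}
x=(A-\hat A)+(\hat A-\tilde A)+\Big(\tilde A-\int Bu\Big).
\end{equation}
The first term is nonnegative and costs $\sum_iw(\lambda_i)$.

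For the second term, note that $r^0+\dots+r^{i-1}=A(i)-(r^i-\ul)$. Therefore
\[
\hat A(i+s)-\Big(\int_0^{i+s}r^{\lfloor t'\rfloor}\,dt'-S\Big)=(1-s)(r^i-\ul)+S-\delta(s)\ \ge\ 0 .
\]
Together with $\hat A\ge0$, this shows that $\hat A-\tilde A$ lies between zero and the displayed quantity. By \eqref{eq:stock}, its cost in period $i$ is at most
\[
\tfrac12c^\top(r^i-\ul)+c^\top\!\int_0^1\delta\ =\ w(r^i),
\]
where $r^i$ is read as a constant profile.

The third term in \eqref{eq:split} is nonnegative because of the constraint in \eqref{eq:LP}. This proves feasibility. Its holding cost plus the processing cost equals
\[
\int_0^p\Big(d^\top u+(p-t)\,c^\top\big(\tfrac{d}{dt}\tilde A-Bu\big)\Big)dt\ \le\ \sum_{i=0}^{p-1}\psi(p-i,r^i).
\]
Since $r^{i+1}=\bar\lambda_i$, the total cost is at most
\[
\sum_{i=0}^{p-2}\Big(w(\lambda_i)+w(\bar\lambda_i)+\psi(p-1,\bar\lambda_i)\Big)+w(\lambda_{p-1})+w(\ul)+\psi(p,\ul).
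\]
Apply Lemma~\ref{lem:lower} to $\lambda_i$ and to $\bar\lambda_i$, and add the two inequalities. Each of the $p-1$ summands is then at most $2V_p/(p-1)$. The same lemma bounds the last three terms by $V_p/p$, $V_p/p$ and $2V_p/p$, using $w(\ul)\le w(\bar\lambda_0)$ for the middle one.
\end{proof}

Initial fluid can be included when the network has spare capacity.

\begin{corollary}\label{cor:alpha}
Let Assumption~\ref{ass} hold and let $d=0$. Suppose that for some $\rho<1$, every $\lambda\in\cP$ has $\bar\lambda=Bu$ for some $u\in\rho\,\cC$. For any $\alpha$, combining the re-optimizing controller with one deterministic draining schedule gives worst-case cost at most $\max\{2,1/(1-\rho)\}\,V_p$.
\end{corollary}
\begin{proof}
Let $w^*=\sup_\cP w$, and let $V^\alpha$ be the optimal cost for the constant input $\alpha$. Lemmas~\ref{lem:confirmed} and~\ref{lem:thin}(ii) give $V_p\ge pw^*+V^\alpha$.

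Treat the arrivals as in Definition~\ref{def:reopt}. By Lemma~\ref{lem:thin}(i), we can always choose a solution of \eqref{eq:LP} of value zero in $\rho\,\cC$. The preceding proof then bounds their cost by $2pw^*$. With the remaining capacity, run the optimal control for $\alpha$ at $1-\rho$ times its original pace. This costs at most $V^\alpha/(1-\rho)$.
\end{proof}

\section{Optimality of the Factor Two}\label{sec:hard}

A \emph{polynomial-time controller} is an algorithm that receives a rational network, a polytope $\Lambda$ given by inequalities, and the observations so far. In polynomial time it outputs a rational piecewise-constant control for the coming period. Definition~\ref{def:reopt} gives such an algorithm.

In the networks below, a batch can be served quickly only if a stock has been built at a suitable place, and stocks can never be removed. The suitable places shrink along a path in a binary tree, as in lower bounds for online set cover \cite{Alon}. The path is determined by $\Lambda$ but is hard to compute. We need two standard consequences of known results.

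\begin{lemma}\label{lem:LC}
Fix a rational $\kappa\in(0,1)$. From a Boolean formula $\varphi$ one can compute in polynomial time an integer $m$ and inequalities for a polytope $\Pi(\varphi)\ni0$ of nonnegative vectors $(y,z)$ with $\|y\|_1\le1$, such that:
\begin{enumerate}
\item[(i)] if $\varphi$ is satisfiable, some $y$ has $m$ entries equal to $1/m$;
\item[(ii)] otherwise, in every $y$ the entries larger than $\kappa^2/m$ sum to at most $\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the PCP theorem and parallel repetition \cite{ALMSS,Raz}, one can compute from $\varphi$ a bipartite graph with $m$ edges and a set of allowed label pairs for each edge, with the following property. If $\varphi$ is satisfiable, some labeling of the vertices satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\kappa^5$.

Introduce a variable $z_{a,s}$ for each vertex $a$ and label $s$, and a variable $y_{ab,s,t}$ for each edge $ab$ and allowed pair $(s,t)$. Require
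\[
\sum_sz_{a,s}\le1,\qquad m\sum_{s,t}y_{ab,s,t}\le1,\qquad m\,y_{ab,s,t}\le\min\{z_{a,s},z_{b,t}\}.
\]
Part (i) is immediate. For (ii), label the vertices independently, giving $a$ the label $s$ with probability at least $z_{a,s}$. An edge with an entry above $\kappa^2/m$ is satisfied with probability at least $\kappa^4$. So there are at most $\kappa m$ such edges, and each carries mass at most $1/m$.
\end{proof}

For a formula with exactly one satisfying assignment, call the value of the first variable its \emph{bit}. The next lemma uses the minimax argument familiar from \cite{Imp}.

\begin{lemma}\label{lem:bit}
Suppose $\NP\not\subseteq\Ppoly$. For every polynomial $q$ and every $\gamma>0$, there are $N$ and a distribution on uniquely satisfiable formulas of length at most $N$ such that no circuit of size $q(N)$ predicts the bit with probability above $\frac12+\gamma$.
\end{lemma}
\begin{proof}
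Otherwise, for every $N$, the minimax theorem gives a random circuit that is correct with probability at least $\frac12+\gamma$ on each such formula. Some majority of $O(N/\gamma^2)$ samples is correct on all of them. Substituting the bit preserves unique satisfiability, so polynomial-size circuits find the whole assignment. Satisfiability reduces to this task in randomized polynomial time \cite{VV}. Hence $\NP\subseteq\Ppoly$.
\end{proof}

\begin{theorem}\label{thm:hard}
Suppose $\NP\not\subseteq\Ppoly$. For every $\varepsilon>0$ and every sufficiently large fixed $p$, no polynomial-time controller has worst-case cost at most $(2-\varepsilon)V_p$ on all networks and polytopes. This holds even with $\alpha=0$ and $d=0$.
\end{theorem}
\begin{proof}
Let $\kappa=1/\lceil\sqrt p\,\rceil$. Take uniquely satisfiable formulas $\varphi_1,\dots,\varphi_{p-1}$ on disjoint variables, and consider the binary tree of depth $p-1$. To the node $v=(s_1,\dots,s_l)$ attach the formula $\varphi_v$ which says that, for all $i\le l$, the formula $\varphi_i$ holds and its first variable equals $s_i$. The satisfiable nodes form one path $v_0,v_1,\dots,v_{p-1}$ from the root to a leaf.

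{\bf The network.} Each leaf has a \emph{line} of two buffers with holding cost $\kappa$. The first buffer receives fluid at the known rate $1/\kappa$. The \emph{feeder} of the leaf is a server that moves fluid from the first buffer to the second, at rate up to $1/\kappa$. The \emph{outlet} of the leaf removes fluid from the second buffer, at rate up to $1/\kappa$. One \emph{helper} server can move fluid from the first to the second buffer of any line, at total rate up to $1$.

For each node $v$ other than the root, take $m_v$ and $\Pi(\varphi_v)$ from Lemma~\ref{lem:LC}. Each entry of $y$ gets a \emph{source} buffer with holding cost $1$. A private server can remove its fluid at rate $\kappa/m_v$. The feeder of any leaf below $v$ can remove it at rate $1/\kappa$.

The polytope $\Lambda$ requires $(y^v,z^v)\in\theta_v\Pi(\varphi_v)$ for all $v$, where $\theta$ is a probability vector. The entries of $y^v$ are the arrival rates of the sources. The entries of $z^v$ and $\theta$ are arrival rates of additional buffers with no cost and no flows. Since $p$ is fixed, the instance has polynomial size.

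{\bf Upper bound on $V_p$.} Unless stated otherwise, every line passes its stream straight through. In period $0$, stop the outlet of the leaf $v_{p-1}$ for time $\kappa$. This puts one unit in its second buffer. Suppose first that a batch comes from a single node $v$.

If $v$ is on the path, reserve the feeder of $v_{p-1}$ for the batch during the first $\kappa$ time units. Let the helper work on that line for the whole period. The first buffer rises to $1-\kappa$ and returns to $0$, so the outlet never starves.

If $v$ is off the path, the private servers clear all entries up to $\kappa^2/m_v$ within time $\kappa$. The other entries total at most $\kappa$. A feeder below $v$ clears them at rate $1$ while the helper covers the same rate of its stream.

In both cases the batch costs at most $\kappa$, and the lines end the period as they began it. For a general batch, average these controls with the weights $\theta_v$. Unconfirmed fluid costs at most $\frac12$ per period and the stock costs at most $\kappa$. Hence
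\begin{equation}\label{eq:Vup}
V_p\le p\,(\tfrac12+2\kappa).
\end{equation}

{\bf A bad arrival path.} Fix a polynomial-time controller. For $l=1,\dots,p-1$, let the rates in period $l-1$ be a fixed vector from Lemma~\ref{lem:LC}(i) for the node $v_l$, chosen as a function of $\varphi_1,\dots,\varphi_l$. Repeat the last vector in period $p-1$. Unconfirmed fluid then costs $p/2$ in total.

Let $I_t(v)$ be the total content at time $t$ of the lines below $v$. It is nondecreasing in $t$, because an outlet is no faster than its stream. If a feeder removes an amount $b$ of source fluid during some interval, and the helper moves $h$ on its line, the first buffer of that line gains at least $b-h$. So the feeders below $v_l$ remove at most $I_{l+1}(v_l)+s$ units of source fluid in $[l,l+s]$. The $m_{v_l}$ relevant private servers remove at most $\kappa$. The confirmed source fluid in period $l$ therefore costs at least
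\[
\int_0^1\big(1-\kappa-s-I_{l+1}(v_l)\big)\,ds=\tfrac12-\kappa-I_{l+1}(v_l).
\]
Let $t^*$ be the first time at which $I_t(v_0)=1/\kappa$, or $t^*=p$ if there is none. Put $\tilde I_t=I_{\min\{t,t^*\}}$ and $\beta_l=\tilde I_{l+1}(v_l)$. Every period that starts at or after $t^*$ costs at least $1$ in the lines. Allowing a loss of $\frac12$ for the period that contains $t^*$, we obtain
\begin{equation}\label{eq:costlow}
\mathcal J\ \ge\ \frac p2+\sum_{l=1}^{p-1}\big(\tfrac12-\kappa-\beta_l\big)-\frac12 .
\end{equation}

{\bf The stocks are misplaced.} Given $\varphi_l$, a circuit can build the instance and compute $\tilde I_l$, provided that the other formulas, the node $v_{l-1}$ and the arrivals before time $l-1$ are hard-wired. None of these depends on $\varphi_l$. Let the circuit predict that the bit of $\varphi_l$ is $1$ with probability
\[
\tfrac12+\tfrac\kappa2\big(\tilde I_l(v_{l-1}1)-\tilde I_l(v_{l-1}0)\big).
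\]
Its size is bounded by a polynomial that depends only on $p$ and the controller. Draw the formulas independently from the distribution that Lemma~\ref{lem:bit} gives for this polynomial and $\gamma=\kappa^2/2$. Conditioning on the other formulas and on the circuit's randomness shows that the prediction is correct with probability at most $\frac12+\gamma$. Thus $\E[\tilde I_l(v_l)-\tilde I_l(v_l')]\le\kappa$, where $v'_l$ is the sibling of $v_l$.

The two stocks sum to $\beta_{l-1}$. With $\Delta_l=\tilde I_{l+1}(v_0)-\tilde I_l(v_0)$, it follows that
\[
\E\beta_l\le\tfrac12\E\beta_{l-1}+\tfrac\kappa2+\E\Delta_l,\qquad \beta_0=\Delta_0 .
\]
Since $\sum_l\Delta_l\le1/\kappa$, summing gives $\sum_l\E\beta_l\le\kappa p+2/\kappa$. By \eqref{eq:costlow}, the controller's cost on some instance is at least $p(1-2\kappa)-1-2/\kappa$. By \eqref{eq:Vup}, this is at least $(2-O(p^{-1/2}))V_p$.
\end{proof}

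\section{A Dichotomy for Exact Optimization}\label{sec:exact}

Fix a rational polytope $\Lambda\subset\R^n_+$. A \emph{network over $\Lambda$} has $n$ source buffers whose rates lie in $\Lambda$ at all times. All other arrival rates are known constants. In this section the initial fluid is arbitrary.

\subsection{Sets with a Largest Profile}

\begin{proposition}\label{prop:affine}
Suppose that some $\lambda^+\in\cP$ satisfies $A^{\lambda^+}\ge A^\lambda$ on $[0,1]$ for all $\lambda\in\cP$. Then, in every network, a PAdA controller attains $V_p$.
\end{proposition}
\begin{proof}
Let $\hat A^+$ be the confirmed input of the path that repeats $\lambda^+$, and let $\xi^+$ be its batch. By weak-$*$ compactness, it has an optimal control $u^*$, with state $\hat x^*$. Lemma~\ref{lem:confirmed} gives $V_p\ge p\,w(\lambda^+)+\mathcal J(\hat A^+,u^*)$.

Apply Lemma~\ref{lem:thin}(ii) repeatedly to write $u^*=u^0+\sum_{i,k}u^{i,k}$ with nonnegative terms. Here $u^{i,k}$ is feasible for the single jump $\xi^+_ke_k$ at time $i$ and vanishes before that time. The control $u^0$ is feasible for $\alpha$ together with the continuous part of $\hat A^+$. On a path with batches $\xi^i$, use
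\[
u=u^0+\sum_{i=1}^{p-1}\ \sum_{k:\,\xi_k^+>0}\frac{\xi^i_k}{\xi^+_k}\,u^{i,k}.
\]
This rule is PAdA. Its coefficients lie in $[0,1]$, so $0\le u\le u^*$ and $0\le\hat x\le\hat x^*$. As $w(\lambda_i)\le w(\lambda^+)$, its cost never exceeds the lower bound.
\end{proof}

The hypothesis holds when $\Lambda$ has a greatest element. It also holds for $\mathcal U_2$, where each buffer can spend its budget at the start of the period. This explains the equality of costs in \cite[Example~1]{BSS}, since the proof applies unchanged to periods of unequal length.

For the rest of the construction, assume that $\Lambda$ has no greatest element.

\subsection{An Undecidable Problem on the Simplex}

For rational $N\times N$ matrices $M_0,M_1$ and rational vectors $v,g$, call the instance \emph{positive} if $g^\top M_{\sigma_l}\cdots M_{\sigma_1}v>0$ for some binary word $\sigma_1\dots\sigma_l$. There is a fixed $N$ for which positivity is undecidable. This follows from the theorem of Blondel and Canterini~\cite{BC} that the threshold problem is undecidable for two-letter probabilistic automata of fixed dimension: subtract the threshold from the acceptance vector.

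We need a version in which the adversary can restart the computation from any state. Related undecidability results are known for partially observed Markov decision processes \cite{MHC} and for attractors of affine maps \cite{Dube}. Let $\Sigma$ denote a probability simplex and $q$ its uniform vector.

\begin{lemma}\label{lem:ifs}
From an instance one can compute in polynomial time two affine maps $F_0,F_1:\Sigma\to\Sigma$, where $\Sigma\subset\R^{6N+2}$, a fixed point $\pi^\circ$ of $F_1$, and a vector $f$ with $\|f\|_\infty\le\frac14$. They satisfy $F_\sigma\ge q/2$ on $\Sigma$ and the following.
\begin{enumerate}
\item[(i)] The instance is positive if and only if some word of maps takes $\pi^\circ$ to a point $\pi$ with $f^\top\pi>0$. A witness of length $l$ gives such a word of length at most $3l$.
\item[(ii)] If the instance is positive, a single word that begins with $1$ does this from every starting point in $\Sigma$.
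\end{enumerate}
\end{lemma}
\begin{proof}
Let $D=3N+1$. For $z=(z^0,z^1,z^2,\phi)\in\R^D$ and $\kappa>0$, put
\[
G_0(z)=\kappa\,(0,z^0,z^1,0),\qquad G_1(z)=\kappa\,(M_0z^1+M_1z^2+\phi v,\,0,\,0,\,1).
\]
The point $z^\circ=(\kappa^2v,0,0,\kappa)$ is fixed by $G_1$. Start from a point $(z^0,0,0,\kappa)$ and apply $j$ zeros followed by a one. The result has the same form, and its first block is $\kappa^2v$, $\kappa^2M_0z^0$, $\kappa^3M_1z^0$ or $0$, according as $j=0$, $j=1$, $j=2$ or $j\ge3$. After a zero, the first block vanishes. So every first block reachable from $z^\circ$ is a nonnegative multiple of some product $M_{\sigma_l}\cdots M_{\sigma_1}v$. Each such product occurs, with a positive factor, within $3l$ steps.

Define $\iota(z)=\frac1{2D}(\one+z,\one-z)$ and its left inverse $\zeta(\pi^+,\pi^-)=D(\pi^+-\pi^-)$. Choose $\kappa$ so that $\|G_\sigma(\zeta(\pi))\|_\infty\le\frac12$ on $\Sigma$. Set $F_\sigma=\iota\circ G_\sigma\circ\zeta$ and $\pi^\circ=\iota(z^\circ)$. Let $f^\top\pi$ be a small positive multiple of $g^\top\zeta(\pi)^0$. Then $F_\sigma\ge q/2$ on $\Sigma$, and (i) holds.

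On $\Sigma$ we have
\begin{equation}\label{eq:F}
F_\sigma(\pi)=\sum_i\pi_i\big(F_\sigma(e_i)-q/2\big)+q/2,
\end{equation}
and each vector in parentheses is nonnegative with mass $\frac12$. Hence $F_1$ contracts $\ell_1$-distances by a factor $\frac12$. A long prefix of ones brings all of $\Sigma$ close to $\pi^\circ$, and (ii) follows by continuity.
\end{proof}

\subsection{The Network}

The possible batches form the polytope $\Xi=\Lambda-\ul$, where $\ul$ now lists the minimal source rates. No vertex of $\Xi$ maximizes all positive linear functionals, since such a vertex would be a greatest element. The open positive orthant therefore meets the interiors of two vertex normal cones. A generic segment between them crosses the relative interior of the normal cone of an edge. So there is a rational $\nu>0$ with $\nu^\top\xi\le1$ on $\Xi$, where equality holds exactly on an edge $[\xi^0,\xi^1]$. Multiplying all fluid amounts and rates by a constant multiplies $V_p$ by that constant, so we may assume $\nu\le\one$.

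The vectors $\xi^0,\xi^1$ are linearly independent. Choose a rational $h$ with $h^\top\xi^0=-1$ and $h^\top\xi^1=1$, and put
\[
a=\nu/2+\gamma h,\qquad b=\nu/2-\gamma h,\qquad \ell_0=\tfrac12-\gamma,\qquad\ell_1=\tfrac12+\gamma .
\]
For a small rational $\gamma\in(0,\frac18]$ we have $a,b>0$. Checking the vertices also gives
\begin{equation}\label{eq:ab}
a^\top\xi^\sigma=\ell_\sigma,\quad b^\top\xi^\sigma=1-\ell_\sigma,\qquad
a^\top\xi\le\ell_1,\quad b^\top\xi\le\ell_1,\quad (a+b)^\top\xi\le1\quad(\xi\in\Xi).
\end{equation}

Besides the sources, the network has clock buffers $P,Q',Q$, register buffers $X_i,Y_{i\sigma},R$, and \emph{links} $L_P,L_Q,L_{i\sigma}$. Here $i$ ranges over the coordinates of $\Sigma$ and $\sigma\in\{0,1\}$. Buffer $R$ receives fluid at the known rate $\frac12$. The flows are as follows, and any output not listed leaves the network.

\begin{center}
\begin{tabular}{llll}
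\hline
Buffer & Server & Work per unit & Output\\
\hline
source $k$ (if $\ul_k>0$) & \textsf{drain}$_k$ & $1/\ul_k$ & \\
source $k$ & \textsf{split} & $1/(4\max_\Xi\|\xi\|_1)$ & $a_k$ to $P$, $b_k$ to $Q'$\\
$Q'$ & \textsf{prep} & $1$ & $Q$\\
$P$ & \textsf{clock} & $1$ & $L_P$\\
$Q$ & \textsf{clock} & $1$ & $L_Q$\\
$L_P$ & \textsf{write} & $1$ & \\
$L_Q$ & \textsf{read} & $1$ & \\
$X_i$ (one flow per $\sigma$) & \textsf{read} & $\ell_\sigma$ & $L_{i\sigma}$\\
$L_{i\sigma}$ & \textsf{test} & $\ell_\sigma+f_i$ & $Y_{i\sigma}$\\
$Y_{i\sigma}$ & \textsf{write} & $\frac34-\ell_\sigma$ & $F_\sigma(e_i)-q/2$ to $X$\\
$R$ & \textsf{write} & $\frac12$ & $q$ to $X$\\
\hline
\end{tabular}
\end{center}

Initially the sources hold $\xi^1$, the buffers $X_i$ hold $\pi^\circ$, and all other buffers are empty. There are no processing costs. The holding cost vector is $\omega^1+\omega^2+\omega^3+\omega^4$, plus $1$ on each link, with the following weights.

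\begin{center}
\begin{tabular}{ccccccccc}
\hline
 & source $k$ & $P$ & $Q'$ & $Q$ & $L_P,L_Q$ & $X_i$ & $L_{i\sigma},Y_{i\sigma}$ & $R$\\
\hline
$\omega^1$ & $a_k$ & 1&0&0&0&0&0&0\\
$\omega^2$ & $b_k$ & 0&1&0&0&0&0&0\\
$\omega^3$ & $\nu_k$ & 1&1&1&0&0&0&0\\
$\omega^4$ & $\nu_k$ & 1&1&1&1&$\frac32$&$\frac32-\ell_\sigma$&2\\
\hline
\end{tabular}
\end{center}

These costs favor serving $P$ before $Q$, which blocks first \textsf{write} and then \textsf{read}. The adversary chooses the length of the first phase, and this length selects the map applied to the register. The sources have cost vector $3\nu$. Hence $w(\lambda)\le\frac32$ for all profiles, with equality for the constant profiles $\ul+\xi^\sigma$.

\subsection{Trajectories of Minimal Cost}

A \emph{word path} is an arrival path on which every profile is one of the constants $\ul+\xi^0$ and $\ul+\xi^1$. A period has \emph{letter} $\sigma$ if it starts with the batch $\xi^\sigma$. By the choice of $\alpha$, period $0$ has letter $1$.

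Write $W_j=(\omega^j)^\top\hat x$. Let $o_k\ge0$ be $\ul_k$ minus the rate of \textsf{drain}$_k$. Let $u_P,u_{Q'},u_Q$ be the rates out of the clock buffers, and let $\eta$ denote the effort of a server. Inside a period, the two tables give
\begin{equation}\label{eq:drift}
\begin{aligned}
\dot W_1&=a^\top o-u_P, &\dot W_3&=\nu^\top o-u_P-u_Q,\\
\dot W_2&=b^\top o-u_{Q'},\qquad &\dot W_4&=\nu^\top o+1-\eta_{\mathsf{read}}-\eta_{\mathsf{write}}.
\end{aligned}
\end{equation}
All four derivatives are at least $-1$. A batch $\xi^\sigma$ raises $W_1,\dots,W_4$ by $\ell_\sigma$, $1-\ell_\sigma$, $1$ and $1$, and $W_4(0)=\frac52$. So on a word path, at offset $s$ in a period with letter $\sigma$,
\begin{equation}\label{eq:bounds}
W_1\ge(\ell_\sigma-s)^+,\quad W_2\ge(1-\ell_\sigma-s)^+,\quad W_3\ge1-s,\quad W_4\ge\tfrac52-s .
\end{equation}
Define the \emph{excess} $E(t)\ge0$ as the sum of the four slacks and the contents of the links. For either letter, the right-hand sides of \eqref{eq:bounds} integrate to a total of $\frac{11}4+\gamma^2$. By Lemma~\ref{lem:confirmed}, the cost of any controller on a word path is
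\begin{equation}\label{eq:g0}
g_0\,p+\int_0^pE,\qquad g_0=\tfrac{17}4+\gamma^2 .
\end{equation}

\begin{lemma}\label{lem:forced}
Suppose that $E$ vanishes throughout a period with letter $\sigma$. Let $\pi$ be the content of the buffers $X_i$ at its start. If $\sigma=1$, then $\pi\in\Sigma$. If $\pi\in\Sigma$, then $f^\top\pi\le0$, and these buffers hold $F_\sigma(\pi)$ at the end of the period.
\end{lemma}
\begin{proof}
By \eqref{eq:drift}, equality for $W_3$ gives $o=0$ and $u_P+u_Q=1$. Equality for $W_1$ then gives $u_P=1$ in the first phase $[0,\ell_\sigma)$ and $u_Q=1$ in the second phase $[\ell_\sigma,1)$. The links stay empty. So \textsf{write} is fully occupied by $L_P$ in the first phase, and \textsf{read} by $L_Q$ in the second. Equality for $W_4$ says that neither server idles. Thus \textsf{read} spends the whole first phase on the buffers $X_i$, and \textsf{write} spends the whole second phase on $Y$ and $R$.

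At the start of the period, $W_4-W_3=\frac32$. Hence $\|\pi\|_1\le1$, and in the case of equality, $Y$ and $R$ are empty. Let $m_0$ and $m_1$ be the total amounts that \textsf{read} sends through flows of type $0$ and type $1$. Nothing enters $X$ in the first phase, so
\[
m_0+m_1\le\|\pi\|_1\le1,\qquad \ell_0m_0+\ell_1m_1=\ell_\sigma .
\]
If $\sigma=1$, this forces $m_1=1$, and therefore $\pi\in\Sigma$.

Now let $\pi\in\Sigma$. The work available to \textsf{write} in the second phase, including that on the arrivals to $R$, is
\[
(\tfrac34-\ell_0)m_0+(\tfrac34-\ell_1)m_1+\tfrac14=\tfrac34(m_0+m_1)+\tfrac14-\ell_\sigma\le1-\ell_\sigma .
\]
The server performs $1-\ell_\sigma$ units of work. So $m_0+m_1=1$, which gives $m_\sigma=1$, and $Y$ and $R$ are emptied. By \eqref{eq:F}, the new content of $X$ is $F_\sigma(\pi)$. Finally, since the links stay empty, \textsf{test} performs work $\ell_\sigma+f^\top\pi$ within the first phase. Thus $f^\top\pi\le0$.
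\end{proof}

\begin{lemma}\label{lem:safe}
If the instance is not positive, then $V_p=g_0p$ for every $p$.
\end{lemma}
\begin{proof}
The lower bound is \eqref{eq:g0}. We first give a control for word paths. In a period with letter $\sigma$ and register content $\pi$, write $\ell=\ell_\sigma$ and proceed as follows.
\begin{itemize}
\item Run all drains at full rate, and split the batch at constant rates during $[0,\frac14]$.
\item Serve $P$ on $[0,\ell]$, $Q'$ on $[0,1-\ell]$ and $Q$ on $[\ell,1]$, each at rate $1$.
\item On $[0,\ell]$, send the content of $X_i$ to $L_{i\sigma}$ at rate $\pi_i/\ell$.
\item On $[\ell,1]$, serve $Y_{i\sigma}$ at rate $\pi_i/(1-\ell)$ and $R$ at rate $1/(2-2\ell)$.
\item Pass on at once all fluid that enters a link.
\end{itemize}
All contents stay nonnegative, because $\frac14\le\ell\le\frac34$. The servers \textsf{read} and \textsf{write} have effort exactly $1$. The effort of \textsf{test} in the first phase is $1+f^\top\pi/\ell$, which is at most $1$ by Lemma~\ref{lem:ifs}(i). The control is therefore feasible. By \eqref{eq:drift} its excess is zero.

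For general paths we interpolate between word paths, as in min--max predictive control \cite{SM}. Given the batch $\xi$ of a period, let $\ell=\max\{a^\top\xi,\ell_0\}$. By \eqref{eq:ab}, $\ell\in[\ell_0,\ell_1]$ and $b^\top\xi\le1-\ell$. Give each period an independent random letter $\sigma$ with $\E\ell_\sigma=\ell$. On the flows that do not drain a source, take the expectation of the word control. It depends only on batches already observed. By linearity it is feasible when $P$ and $Q'$ receive $\ell$ and $1-\ell$ uniformly during $[0,\frac14]$.

Now run the drains at full rate and split the true batch during $[0,\frac14]$. Multiply the averaged flows out of $P$ and $L_P$ by $a^\top\xi/\ell$. Multiply those out of $Q'$, $Q$ and $L_Q$ by $b^\top\xi/(1-\ell)$. These five buffers are empty at integer times, so their contents are scaled by the same factors, which are at most $1$. The register is unaffected. The confirmed source fluid costs $3\nu^\top\xi\,(1-4s)^+$, which is no more than on a word path. Together with $w\le\frac32$, this bounds the cost by $g_0p$.
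\end{proof}

\subsection{The Dichotomy}

\begin{theorem}\label{thm:dichotomy}
Fix a rational polytope $\Lambda\subset\R^n_+$.
\begin{enumerate}
\item[(A)] If $\Lambda$ has a greatest element, then a PAdA controller is optimal for every network over $\Lambda$, every initial state and every $p$.
\item[(B)] Otherwise there is a rational $g_0$ for which the following hold for rational networks over $\Lambda$ with $d=0$ and a given initial state.
\begin{enumerate}
\item[(i)] It is undecidable whether $\limsup_{p\to\infty}V_p/p\le g_0$, even if the numbers of buffers, flows and servers are bounded in terms of $n$.
\item[(ii)] With $p$ given in unary and no bound on the size of the network, deciding whether $V_p\le g_0p$ is $\mathrm{coNP}$-hard.
\item[(iii)] There is a network in which no PAdA controller is optimal for any $p\ge3$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Part (A) is Proposition~\ref{prop:affine}. For (B) we use the network above.

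(i) If the instance is not positive, Lemma~\ref{lem:safe} gives $V_p/p=g_0$. Suppose it is positive. Take the word of Lemma~\ref{lem:ifs}(ii), append one letter, and let $l$ be the resulting length. Consider all confirmed trajectories over $l$ periods with these letters that satisfy \eqref{eq:bounds}, from any initial state.

None of them has $\int E=0$. Indeed, $E$ is continuous within periods, so it would vanish identically. The first letter is $1$, so Lemma~\ref{lem:forced} would put the register in $\Sigma$ and make it follow the maps $F_\sigma$. The last period would then start with $f^\top\pi>0$, contrary to the same lemma.

All holding costs are positive and all rates are bounded. Hence the trajectories with $\int E\le1$ have bounded initial states. They form a compact set when the controls carry the weak-$*$ topology, and $\int E$ is continuous on it. So $\int E\ge\beta$ on the whole class, for some $\beta>0$. Repeating the word from period $1$ on gives
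\[
V_p\ge g_0p+\beta\lfloor(p-1)/l\rfloor .
\]
Thus $\limsup V_p/p\le g_0$ exactly when the instance is not positive. The size of the network depends only on $n$ and on the fixed dimension $N$.

(ii) Take a CNF formula with $m$ variables and $r$ clauses. For each clause, form the automaton that reads $m$ bits, records whether the clause is satisfied, and has no further transitions. Let $M_0,M_1$ be the direct sums of their transition matrices, and let $v$ be the sum of the initial states. Let $g$ equal $\frac1{2r}$ on satisfied final states, $\frac1{2r}-1$ on the other final states, and $0$ elsewhere. This instance is positive exactly when the formula is satisfiable.

Set $p=3m+2$. If the formula is unsatisfiable, then $V_p=g_0p$. Otherwise, by Lemmas~\ref{lem:ifs}(i) and~\ref{lem:forced}, some word path admits no trajectory of zero excess. Compactness then gives $V_p>g_0p$.

(iii) Take $N=1$, $M_0=M_1=0$, $v=1$ and $g=0$. Then $V_p=g_0p$, so an optimal controller has zero excess on every word path. If periods $1$ and $2$ have letters $\sigma_1$ and $\sigma_2$, the register holds $\pi=F_{\sigma_2}(F_{\sigma_1}(\pi^\circ))$ at time $3$. In the notation of Lemma~\ref{lem:ifs}, $\zeta(\pi)^0=\kappa^2\sigma_1\sigma_2$. Under a PAdA controller, the state would be affine in $(\sigma_1,\sigma_2)$, which this product is not.
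\end{proof}

For two streams with rates $1+\epsilon_k$ and $|\epsilon_1|+|\epsilon_2|\le1$, we have $\ul=0$. No drains are needed, and the network has six servers. If the budget is raised from $1$ to $2$, with $|\epsilon_k|\le1$ retained, the set becomes a box and part (A) applies.

Finally, the long-run problem of part (B)(i) is easy without sampling.

\begin{proposition}\label{prop:cont}
Let $d=0$, let the rate vector range over a polytope with vertices $\lambda^v$, and suppose the controller sees the current rates. Then the optimal worst-case long-run average cost is $\max_v\lim_{\tau\to\infty}\phi_v(\tau)$, where
\[
\phi_v(\tau)=\min\big\{c^\top(\alpha+\tau\lambda^v-BU):\ U\in\tau\,\cC,\ BU\le\alpha+\tau\lambda^v\big\}.
\]
It can be found by solving two linear programs per vertex.
\end{proposition}
\begin{proof}
Under the constant rate $\lambda^v$, every control has $c^\top x(\tau)\ge\phi_v(\tau)$. This gives the lower bound. The function $\phi_v$ is convex and piecewise linear, with final slope $\psi(1,\lambda^v)$. If one of these slopes is positive, the value is infinite. Otherwise, beyond some $\tau>0$, every $\phi_v$ equals its minimum, which is a linear program in $(\tau,U)$.

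Let $U^v$ attain $\phi_v(\tau)$, and write $\lambda(t)=\sum_v\theta_v(t)\lambda^v$ as a measurable convex combination. On $[0,\tau]$, use the control $\sum_v\theta_v(t)U^v/\tau$. Then
\[
x(t)=(1-t/\tau)\alpha+\frac1\tau\int_0^t\sum_v\theta_v\,(\alpha+\tau\lambda^v-BU^v)\ \ge\ 0,
\]
and $c^\top x(\tau)\le\max_v\phi_v(\tau)$. After time $\tau$, mix the minimizers for $\psi(1,\lambda^v)=0$ in the same way. This keeps $c^\top x$ constant.
\end{proof}

\section{Conclusion}

Under time-homogeneous uncertainty and from an empty start, a static linear program controls every fluid network within a factor $2+4/p$ of the partially adaptive optimum. For general polytopes, the constant $2$ is optimal in polynomial time unless $\NP\subseteq\Ppoly$. With initial fluid allowed, exact optimization over a rational polytope is governed by one property. A greatest element makes affine controllers optimal, and its absence makes the long-run threshold problem undecidable.

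Three questions remain open. Theorem~\ref{thm:hard} uses general polytopes, so a smaller constant may be attainable for the symmetric budgeted sets \eqref{eq:budget}. Theorem~\ref{thm:two} does not cover budgets that change between periods. The undecidable instances have routing choices and fully loaded servers, and we do not know whether either feature is necessary.

\begin{thebibliography}{99}
\small
\bibitem{Alon} N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor. The online set cover problem. \emph{SIAM J. Comput.}, 39(2):361--370, 2009.
\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3):501--555, 1998.
\bibitem{BSS} R.~Ben-Gigi, E.~Shindin, and S.~Shtern. Partially adaptive robust optimization for uncertain fluid processing networks. arXiv:2610.25513, 2026.
\bibitem{BenTal} A.~Ben-Tal, A.~Goryashko, E.~Guslitzer, and A.~Nemirovski. Adjustable robust solutions of uncertain linear programs. \emph{Math. Program.}, 99:351--376, 2004.
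\bibitem{BG} D.~Bertsimas and V.~Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. \emph{Math. Program.}, 134:491--531, 2012.
\bibitem{BIP} D.~Bertsimas, D.~A. Iancu, and P.~A. Parrilo. Optimality of affine policies in multistage robust optimization. \emph{Math. Oper. Res.}, 35(2):363--394, 2010.
\bibitem{BNP} D.~Bertsimas, E.~Nasrabadi, and I.~Ch. Paschalidis. Robust fluid processing networks. \emph{IEEE Trans. Autom. Control}, 60(3):715--728, 2015.
\bibitem{BC} V.~D. Blondel and V.~Canterini. Undecidable problems for probabilistic automata of fixed dimension. \emph{Theory Comput. Syst.}, 36:231--245, 2003.
\bibitem{CZ} X.~Chen and Y.~Zhang. Uncertain linear programs: Extended affinely adjustable robust counterparts. \emph{Oper. Res.}, 57(6):1469--1482, 2009.
\bibitem{Dube} S.~Dube. Undecidable problems in fractal geometry. \emph{Complex Systems}, 7:423--444, 1993.
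\bibitem{GK} D.~Gamarnik and D.~Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. \emph{Ann. Appl. Probab.}, 19(5):2008--2037, 2009.
\bibitem{Imp} R.~Impagliazzo. Hard-core distributions for somewhat hard problems. In \emph{Proc. FOCS}, pages 538--545, 1995.
\bibitem{MHC} O.~Madani, S.~Hanks, and A.~Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artif. Intell.}, 147:5--34, 2003.
\bibitem{Maglaras} C.~Maglaras. Discrete-review policies for scheduling stochastic networks: Trajectory tracking and fluid-scale asymptotic optimality. \emph{Ann. Appl. Probab.}, 10(3):897--929, 2000.
\bibitem{MP} K.~Murthy and D.~Padmanabhan. Optimality of affine policies in distributionally robust constrained linear control. arXiv:2612.05120, 2026.
\bibitem{PT} C.~H. Papadimitriou and J.~N. Tsitsiklis. The complexity of optimal queuing network control. \emph{Math. Oper. Res.}, 24(2):293--305, 1999.
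\bibitem{PR} M.~Poss and C.~Raack. Affine recourse for the robust network design problem: Between static and dynamic routing. ZIB-Report 11-03, 2011.
\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3):763--803, 1998.
\bibitem{SM} P.~O.~M. Scokaert and D.~Q. Mayne. Min-max feedback model predictive control for constrained linear systems. \emph{IEEE Trans. Autom. Control}, 43(8):1136--1142, 1998.
\bibitem{Ship} H.~Ship, E.~Shindin, O.~Boni, and I.~Dattner. A robust server-effort policy for fluid processing networks. In \emph{Proc. IEEE CDC}, pages 5902--5909, 2022.
\bibitem{TS} M.~M. Talpur and V.~Sarhangian. Review-period sensitivity in multiclass queue scheduling. arXiv:2608.29398, 2026.
\bibitem{VV} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theor. Comput. Sci.}, 47:85--93, 1986.
\bibitem{Weiss} G.~Weiss. A simplex based algorithm to solve separated continuous linear programs. \emph{Math. Program.}, 115(1):151--198, 2008.
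\bibitem{Exact} When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389, 2026.
\end{thebibliography}

\end{document}
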